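\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}

\title{Slater points, interior points and multipliers
for programs in Lebesgue spaces with pointwise bounds
and marginal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study programs in Lebesgue spaces over a product space in which, besides
pointwise bounds, weighted integrals over arbitrary groups of variables are
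prescribed. A feasible point strictly between the bounds yields measurable
Lagrange multipliers. In the nonatomic case, such a point is also necessary
if every objective is to have multipliers. For marginal constraints in
$L^\infty$, integrable multipliers exist for every objective exactly when
the box has a feasible interior point. The main tool is a closedness theorem
for weighted sums of functions of fewer variables. As applications, we
characterize the existence of potentials in capacity constrained optimal
transport, and we obtain Schr\"odinger potentials for overlapping marginals
and martingale constraints under any absolutely continuous reference measure.
\end{abstract}

\noindent\textbf{MSC:} 49K27, 90C46, 49Q22, 28A35

\section{Introduction}

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product measure on
$\Omega=\Omega_1\times\dots\times\Omega_d$. This paper is about the program
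\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
\text{Minimize}\quad & f(x), \qquad x\in L^p(\mu),\\
\text{s.t.}\quad & x_a\le x\le x_b && \text{a.e.\ on }\Omega,\\
& \dual{g_i}{x}\le a_i, && i=1,\dots,n,\\
& \int h_j\,x \dd\mu_{I_j^c}=b_j(\omega_{I_j})
 && \text{for a.e.\ }\omega_{I_j},\quad j=1,\dots,m.
\end{aligned}
\end{equation}
In the $j$th equation, the variables with index in $I_j\subset\{1,\dots,d\}$
are fixed and the others are integrated out. For $I_j=\emptyset$ this is one
scalar constraint. Otherwise it is, in general, a continuum of constraints.
The choice $h_j=1$, $I_j=\{j\}$ gives multi-marginal transport with capacity
constraints, and overlapping sets $I_j$ prescribe joint marginals. The choice
$h_j=\omega_{j+1}-\omega_j$, $I_j=\{1,\dots,j\}$, $b_j=0$ gives martingale
constraints. Several coupled unknowns, as in the barycenter problem of
\cite{Gamage}, are covered by letting one factor be a finite set.

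A feasible $\hat x$ is called a Slater point if $x_a<\hat x<x_b$ holds a.e.\
on $\{x_a<x_b\}$. Its distance to the bounds need not be bounded away from
zero. For finitely many scalar constraints, Wachsmuth \cite{Wachsmuth} proved
that a Slater point yields multipliers. He also showed that, for $p>1$ and
nonatomic $\mu$, some objective has no multipliers if there is no Slater point.

We determine what becomes of this equivalence for \eqref{eq:P}. In the
nonatomic case it splits into two:
\begin{align*}
\text{measurable multipliers for every objective}
&\iff \text{there is a Slater point},\\
\text{integrable multipliers for every objective}
&\iff \text{the box has a feasible interior point}.
\end{align*}
The first equivalence holds for $p>1$ and for arbitrary weights, index sets
and bounds (Theorems~\ref{thm:kkt} and~\ref{thm:nec}). Its existence part also
allows $p=1$ and atoms. The second concerns marginal constraints and
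$p=\infty$ (Theorem~\ref{thm:int}). No topology on $\Omega$ is used.

The existence proof has two parts. As in \cite{Wachsmuth}, the Slater point
bounds approximate multipliers in a weighted $L^1$ space. Finite-dimensional
compactness is no longer available, but suitable averages converge almost
everywhere. We then have to show that the limit still has the form
$\sum_j\varphi_j(\omega_{I_j})h_j(\omega)$ with measurable $\varphi_j$,
although the summands may diverge. This is Theorem~\ref{thm:closed}. We prove
it by a Gaussian elimination on randomly chosen slices of $\Omega$, which
replaces the functions of one group of variables by countably many functions
of fewer variables.

For finitely many constraints, sufficiency of Slater points is also part of
the theory of quasi relative interiors \cite{BLqri}; see \cite{Wachsmuth} for
earlier work of Tr\"oltzsch. Closedness of sum spaces is an old issue in
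entropy minimization \cite{Csiszar}. Unweighted sums are studied in
\cite{BLdec,RT93,RT98}, and the idea of combining such a result with a
strictly positive feasible density appears for two marginals in \cite{BLN}.
For nested index sets, Theorem~\ref{thm:closed} is a form of Stricker's
theorem \cite{Stricker}. The particular weights of semistatic trading are
treated in \cite{NWZ}. We know of no earlier result that allows arbitrary
weights and arbitrary index sets. This generality is also what makes our
induction work. Measurable potentials and the use of Koml\'os' theorem are
familiar from transport without capacities, see \cite{BS}. For overlapping
marginals without capacities, see \cite{GKZ}.

The closest result with capacities is due to Korman, McCann and Seis
\cite{KMS}. They obtain integrable potentials for two marginals if the data
are continuous and positive on compact sets and the problem remains feasible
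when the capacity is divided by some $\eta>1$. We remove continuity, allow any
system of marginals, and show that their feasibility hypothesis is necessary.
We also give the exact condition for measurable potentials under an arbitrary
integrable capacity.

\section{Preliminaries}

\begin{assumption}[Standing assumption]
The measure spaces $(\Omega_r,\Sigma_r,\mu_r)$, $r=1,\dots,d$, are
$\sigma$-finite and nonzero, and $(\Omega,\Sigma,\mu)$ is their product. The
exponents $p,p'\in[1,\infty]$ are conjugate. The bounds
$x_a,x_b\colon\Omega\to[-\infty,\infty]$ are measurable,
$g_i,h_j\in L^{p'}(\mu)$, $a_i\in\R$ and $b_j\in L^1(\mu_{I_j})$. The feasible
set $F$ of \eqref{eq:P} is nonempty. The objective $f\colon L^p(\mu)\to\R$ is
Fr\'echet differentiable with $f'(x)\in L^{p'}(\mu)$ for $x\in F$.
\end{assumption}

Here $\Omega_I$ and $\mu_I$ denote the products over $r\in I$, and
$\omega_I=(\omega_r)_{r\in I}$. The empty product is a point of mass one.
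Functions on $\Omega_I$ are also regarded as functions on $\Omega$. We write
$\dual{v}{x}=\int vx\dd\mu$. The set $F$ is convex and closed, and it is
weak-$\star$ closed if $p=\infty$.

We fix probability measures $\nu_r$ equivalent to $\mu_r$ and let $\nu$ be
their product. The space $L^0(\mu)$ of real-valued measurable functions modulo
null sets carries the topology of convergence in $\nu$-measure.

\subsection{Standard tools}

We use two classical results.
\begin{itemize}
\item \emph{Koml\'os' theorem} \cite{Komlos}. A bounded sequence in $L^1(\mu)$
has a subsequence whose arithmetic means converge a.e.\ to an integrable
function.
\item \emph{The minimax theorem} \cite{Sion}. Let $X$ and $G$ be nonempty
convex subsets of topological vector spaces, with $X$ compact. If
$L\colon G\times X\to\R$ is separately affine and separately continuous, then
$\inf_G\max_X L=\max_X\inf_G L$.
\end{itemize}
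Order intervals of $L^p(\mu)$ are compact in the topology induced by
$L^{p'}(\mu)$, since they are continuous affine images of the weak-$\star$
compact unit ball of $L^\infty(\mu)$.

The necessity results require that every constraint integrates over some
nonatomic factor:
\begin{equation}\label{eq:N}\tag{N}
\{r : \mu_r\text{ is nonatomic}\}
\text{ is nonempty and is contained in none of the sets }I_j.
\end{equation}

\begin{lemma}\label{lem:theta}
Under \eqref{eq:N}, there is a measurable $\theta\colon\Omega\to[0,1)$ which,
under $\nu$, is uniformly distributed and independent of $\omega_{I_j}$ for
each single $j$.
\end{lemma}
\begin{proof}
Each nonatomic factor carries a uniformly distributed function $\theta_r$.
Let $\theta$ be their sum modulo one. Given $j$, pick a nonatomic factor
$r\notin I_j$. Conditionally on all variables except $\omega_r$, the function
$\theta$ is uniformly distributed.
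\end{proof}

\subsection{Sampling}

For a countable set $\Lambda$, let $\R^{(\Lambda)}$ be the space of finitely
supported real families on $\Lambda$, with unit vectors $e_j$. A countable
family of functions is called \emph{point-finite} if only finitely many of
them are nonzero at each point.

\begin{lemma}\label{lem:sample}
Let $Y$ and $Z$ be probability spaces and let $h=(h_j)_{j\in\Lambda}$ be a
point-finite family of measurable functions on $Y\times Z$. For almost every
sequence $z_1,z_2,\dots$ of independent samples from $Z$, there is a
point-finite family $(c_l)_{l\ge1}$ of measurable functions on $Y\times Z$
with the following properties.
\begin{itemize}
\item[(a)] $h(y,z)=\sum_l c_l(y,z)\,h(y,z_l)$ for a.e.\ $(y,z)$.
\item[(b)] For all measurable $\psi_l\colon Y\to\R$ there are measurable
$\varphi_j\colon Y\to\R$ with $\sum_l c_l\psi_l=\sum_j\varphi_jh_j$.
\end{itemize}
\end{lemma}
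\begin{proof}
Let $y,z,z_1,z_2,\dots$ be independent samples and let
$E\subset\R^{(\Lambda)}$ be spanned by finitely many unit vectors. Denote by
$q_l$ the probability of the event
\[
h(y,z_l)\in E\setminus\operatorname{span}\{h(y,z_1),\dots,h(y,z_{l-1})\}.
\]
Such events are measurable, because linear dependence is expressed by minors.
The vectors $h(y,z_l)$ for which the event occurs are linearly independent
elements of $E$. Hence $\sum_l q_l\le\dim E$. The probability that $h(y,z)$
lies in $E$ but not in the span of all $h(y,z_l)$ is at most $q_l$ for every
$l$, so it is zero. There are countably many spaces $E$, and they cover
$\R^{(\Lambda)}$. By Fubini's theorem, almost every sequence $(z_l)$ therefore
satisfies
\begin{equation}\label{eq:span}
h(y,z)\in\operatorname{span}\{h(y,z_l): l\ge1\}\qquad\text{for a.e.\ }(y,z).
\end{equation}

Fix such a sequence. For each $y$, list the vectors $h(y,z_1),h(y,z_2),\dots$
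and, after all of them, the unit vectors. Keep a vector if it is not in the
span of its predecessors. The kept vectors form a basis of $\R^{(\Lambda)}$.
Let $\gamma_{lj}(y)$ be the coefficient of $h(y,z_l)$ in the expansion of
$e_j$, and put $\gamma_{lj}(y)=0$ if $h(y,z_l)$ was discarded. For fixed $j$
and $y$, only finitely many of these numbers are nonzero.

The functions $\gamma_{lj}$ are measurable. Indeed, for each finite set of
positions in the list, consider those $y$ for which the vectors in these
positions are kept and have $e_j$ in their span. These countably many
measurable sets cover $Y$, and on each of them Cramer's rule gives the
coefficients.

Now put
\[
c_l(y,z):=\sum_j\gamma_{lj}(y)h_j(y,z),
\qquad
\varphi_j(y):=\sum_l\gamma_{lj}(y)\psi_l(y).
\]
Then $c_l(y,z)$ is the coefficient of $h(y,z_l)$ in the expansion of $h(y,z)$.
Thus $(c_l)$ is point-finite, and \eqref{eq:span} gives (a). Interchanging two
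finite sums gives (b).
\end{proof}

\section{Linear constraints}

We begin with the closedness result on which the multiplier rule rests. Its
weights are not required to be integrable.

\begin{theorem}\label{thm:closed}
Let $(h_j)_{j\in\Lambda}$ be a point-finite family of measurable functions on
$\Omega$, and let $I_j\subset\{1,\dots,d\}$, $j\in\Lambda$, be arbitrary. Then
\[
V:=\Bigl\{\sum_{j\in\Lambda}\varphi_jh_j : \varphi_j\in L^0(\mu_{I_j})\Bigr\}
\]
is a closed subspace of $L^0(\mu)$.
\end{theorem}
\begin{proof}
We may replace $\mu$ by $\nu$. Let $\mathcal I$ be a family of subsets of
$\{1,\dots,d\}$ which contains every $I_j$ and is closed under taking subsets.
We use induction on the cardinality of $\mathcal I$, for all families of
weights at once. If $\mathcal I$ is empty, then $V=\{0\}$.

Otherwise, let $I$ be a maximal element of $\mathcal I$. We write
$\omega=(y,z)\in\Omega_I\times\Omega_{I^c}$ and set
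\[
\Lambda_0:=\{j: I_j=I\},\qquad \Lambda_1:=\Lambda\setminus\Lambda_0 .
\]
Let $v_k=\sum_j\varphi_j^kh_j$ converge to $v$. After passing to a
subsequence, the convergence holds a.e. We fix representatives of $v$ and of
the $\varphi_j^k$, and we define $v_k$ at every point by its sum. By Fubini's
theorem, we can choose a sequence $(z_l)$ to which Lemma~\ref{lem:sample}
applies for the family $(h_j)_{j\in\Lambda_0}$ and for which, in addition,
\begin{equation}\label{eq:slices}
v_k(y,z_l)\to v(y,z_l)\qquad\text{for a.e.\ $y$ and all $l$}.
\end{equation}
For an everywhere defined measurable function $w$, put
\[
(Rw)(y,z):=\sum_l c_l(y,z)\,w(y,z_l).
\]
By Lemma~\ref{lem:sample}(b), we have $Rv\in V$. Since the sum is finite at
each point, \eqref{eq:slices} gives $Rv_k\to Rv$ a.e.

By Lemma~\ref{lem:sample}(a), the map $R$ reproduces
$\sum_{j\in\Lambda_0}\varphi_j^kh_j$ a.e. These terms therefore cancel in
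$v_k-Rv_k$, and we are left with
\begin{equation}\label{eq:elim}
v_k-Rv_k=\sum_{j\in\Lambda_1}\varphi_j^kh_j
-\sum_{j\in\Lambda_1}\sum_l\varphi_j^k(\cdot,z_l)\,h_{jl},
\qquad h_{jl}(y,z):=c_l(y,z)h_j(y,z_l).
\end{equation}
The slice $\varphi_j^k(\cdot,z_l)$ depends only on $\omega_{I_j\cap I}$. For
$j\in\Lambda_1$ we have $I_j\cap I\ne I$, because $I$ is maximal.

Let $V'$ be the space formed with the weights $h_j$ and index sets $I_j$
together with the weights $h_{jl}$ and index sets $I_j\cap I$, where
$j\in\Lambda_1$ and $l\ge1$. This family of weights is point-finite, and its
index sets lie in $\mathcal I\setminus\{I\}$. By the induction hypothesis,
$V'$ is closed. Hence \eqref{eq:elim} yields $v-Rv\in V'$.

Finally, $V'\subset V$. Indeed, for any measurable functions $\psi_{jl}$ of
$y$,
\[
\sum_{j\in\Lambda_1}\sum_l\psi_{jl}(y)h_{jl}(y,z)
=\sum_l c_l(y,z)\Bigl(\sum_{j\in\Lambda_1}\psi_{jl}(y)h_j(y,z_l)\Bigr),
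\]
and this function belongs to $V$ by Lemma~\ref{lem:sample}(b). We conclude
that $v=Rv+(v-Rv)\in V$.
\end{proof}

The weights may be multiplied by the characteristic function $\chi_S$ of any
measurable set. Hence the theorem also holds for convergence with respect to
any probability measure that is absolutely continuous with respect to $\mu$.

We return to \eqref{eq:P}. For $\bar x\in F$, let $\mathcal A(\bar x)$ be the
set of all $i$ with $\dual{g_i}{\bar x}=a_i$.

\begin{definition}
A \emph{Slater point} is a point $\hat x\in F$ with $x_a<\hat x<x_b$ a.e.\ on
$D:=\{x_a<x_b\}$. \emph{Multipliers} at $\bar x\in F$ are
$\zeta\in L^0(\mu)$, numbers $\alpha_i\ge0$ and functions
$\varphi_j\in L^0(\mu_{I_j})$ such that, almost everywhere,
\begin{gather}
f'(\bar x)+\zeta+\sum_{i\in\mathcal A(\bar x)}\alpha_ig_i
+\sum_{j=1}^m\varphi_jh_j=0,\label{eq:stat}\\
\zeta\le0\ \text{ on }\{\bar x<x_b\},\qquad
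\zeta\ge0\ \text{ on }\{x_a<\bar x\}.\label{eq:sign}
\end{gather}
They are called \emph{integrable} if $\varphi_j\in L^1(\mu_{I_j})$ for all
$j$.
\end{definition}

Approximate multipliers exist without any constraint qualification. To state
this, we use the convex cone
\[
G(\bar x):=\Bigl\{\sum_{i\in\mathcal A(\bar x)}\alpha_ig_i
+\sum_{j=1}^m\varphi_jh_j :
\alpha_i\ge0,\ \varphi_j\in L^\infty(\mu_{I_j})\Bigr\}\subset L^{p'}(\mu).
\]
Fubini's theorem gives $\dual{v}{x-\bar x}\le0$ for $v\in G(\bar x)$ and
$x\in F$.

\begin{lemma}\label{lem:approx}
Let $\bar x$ maximize $\xi\in L^{p'}(\mu)$ over $F$, and let $e\in L^p(\mu)$
be positive a.e. Define
\[
\ell:=\min(\bar x-x_a,e),\qquad u:=\min(x_b-\bar x,e),\qquad
\rho(\zeta):=\int(u\zeta^++\ell\zeta^-)\dd\mu .
\]
Then $\inf\{\rho(\xi-v): v\in G(\bar x)\}=0$.
\end{lemma}
\begin{proof}
We have $\rho(\zeta)=\max\{\dual{\zeta}{y}: -\ell\le y\le u\}$. By the minimax
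theorem, the infimum equals the maximum of $\dual{\xi}{y}$ over those $y$ with
$-\ell\le y\le u$ that satisfy $\dual{v}{y}\le0$ for all $v\in G(\bar x)$.
For such $y$ we have $\int h_jy\dd\mu_{I_j^c}=0$ a.e.\ and
$\dual{g_i}{y}\le0$ for $i\in\mathcal A(\bar x)$. Hence $\bar x+ty\in F$ for
small $t>0$, and so $\dual{\xi}{y}\le0$. The value zero is attained at $y=0$.
\end{proof}

\begin{theorem}\label{thm:kkt}
If \eqref{eq:P} has a Slater point $\hat x$, then multipliers exist at every
local minimizer $\bar x$. They can be chosen such that
\begin{equation}\label{eq:est}
\int|\zeta|\,|x-\bar x|\dd\mu\le\dual{f'(\bar x)}{x-\bar x}
\end{equation}
holds for $x=\hat x$ and, if $x_a,x_b\in L^p(\mu)$, for all $x\in F$.
\end{theorem}
\begin{proof}
Since $F$ is convex, $\bar x$ maximizes $\xi:=-f'(\bar x)$ over $F$. Choose a
positive $e\in L^p(\mu)$ with $e\ge|\hat x-\bar x|$, and with $e\ge x_b-x_a$
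if both bounds are in $L^p(\mu)$. Lemma~\ref{lem:approx} provides
$v_k\in G(\bar x)$ such that $\zeta_k:=\xi-v_k$ satisfies $\rho(\zeta_k)\to0$.

Let $x\in F$ with $|x-\bar x|\le e$ and put $y:=x-\bar x$. Then
$\int(\zeta_ky)^+\dd\mu\le\rho(\zeta_k)$ and
$\dual{\zeta_k}{y}\ge\dual{\xi}{y}$. From $|t|=2t^+-t$ we obtain
\begin{equation}\label{eq:estk}
\int|\zeta_k|\,|x-\bar x|\dd\mu
\le2\rho(\zeta_k)+\dual{f'(\bar x)}{x-\bar x}.
\end{equation}
The weight $w:=|\hat x-\bar x|+\min(\ell,u)$ is positive a.e.\ on $D$, because
$\bar x$ lies strictly between the bounds on $D\cap\{\hat x=\bar x\}$. By
\eqref{eq:estk},
\[
\int w|\zeta_k|\dd\mu\le3\rho(\zeta_k)+\dual{f'(\bar x)}{\hat x-\bar x}.
\]
We apply Koml\'os' theorem to $(w\zeta_k)$ and replace $(v_k)$ by the
resulting means. As $G(\bar x)$ and $\rho$ are convex, the properties above
are preserved. In addition, $\zeta_k$ now converges a.e.\ on $D$ to a
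real-valued function $\zeta$. The functions $\ell$, $u$ and $x-\bar x$ vanish
outside $D$. Fatou's lemma therefore gives \eqref{eq:est} and $\rho(\zeta)=0$,
and the latter is \eqref{eq:sign}.

Let $V$ be the space of Theorem~\ref{thm:closed} for the weights $\chi_Dh_j$.
Since $V$ is closed, $L^0(\mu)/V$ is a Hausdorff topological vector space, and
finitely generated cones in such a space are closed. Thus
\[
V+\sum_{i\in\mathcal A(\bar x)}[0,\infty)\,\chi_Dg_i
\]
is closed in $L^0(\mu)$. It contains every $\chi_Dv_k$, hence also their limit
$\chi_D(\xi-\zeta)$. This is \eqref{eq:stat} on $D$. Outside $D$ there is no
sign condition, and we define $\zeta$ by \eqref{eq:stat}.
\end{proof}

If all $I_j$ are empty, the $\varphi_j$ are numbers and \eqref{eq:stat} forces
$\zeta\in L^{p'}(\mu)$. This is the multiplier rule of \cite{Wachsmuth}.

\begin{remark}\label{rem:transv}
Let $v=\sum_i\alpha_ig_i+\sum_j\varphi_jh_j$. Given \eqref{eq:stat} and
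\eqref{eq:sign}, inequality \eqref{eq:est} says that $v(x-\bar x)$ is
integrable with nonpositive integral. For merely measurable $\varphi_j$ this
does not follow from Fubini's theorem, so \eqref{eq:est} acts as a
transversality condition. We do not claim that \eqref{eq:stat} and
\eqref{eq:sign} alone imply optimality for every convex problem. They do so
for transport with two marginals, see Theorem~\ref{thm:two}.
\end{remark}

\begin{remark}
Finitely many constraints $G_i(x)\le0$ can be added, provided that the $G_i$
are continuously differentiable with $G_i'(\bar x)\in L^{p'}(\mu)$ and that
$G_i'(\bar x)(\hat x-\bar x)<0$ for the active ones. The multiplier rule of
\cite{ZK}, with $F$ as the abstract constraint set, gives $\gamma_i\ge0$ for
the active indices such that $\bar x$ minimizes
$f'(\bar x)+\sum_i\gamma_iG_i'(\bar x)$ over $F$. Theorem~\ref{thm:kkt}
applies to this linear objective.
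\end{remark}

\section{Necessity of Slater points}

We first locate the part of $\Omega$ on which the bounds are forced to be
active.

\begin{lemma}\label{lem:forced}
There is $x^*\in F$ such that every $x\in F$ coincides with $x^*$ a.e.\ on
$\{x^*=x_a\}\cup\{x^*=x_b\}$. In particular, if there is no Slater point, then
there is a set $M\subset D$ of positive measure on which all feasible points
equal $x_a$, or all feasible points equal $x_b$.
\end{lemma}
\begin{proof}
Choose a countable family $(x_k)\subset F$ for which both
$\bigcup_k\{x_k>x_a\}$ and $\bigcup_k\{x_k<x_b\}$ have the largest possible
$\nu$-measure. Take $\lambda_k>0$ with $\sum_k\lambda_k=1$ and
$\sum_k\lambda_k\|x_k\|_p<\infty$. Then $x^*:=\sum_k\lambda_kx_k$ is feasible.
For $x\in F$, maximality gives
$\{x>x_a\}\subset\bigcup_k\{x_k>x_a\}\subset\{x^*>x_a\}$ up to null sets. The
upper bound is treated in the same way.
\end{proof}

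Moving both bounds to $x^*$ on the set in the lemma leaves $F$ unchanged and
makes $x^*$ a Slater point. So the conclusion of Theorem~\ref{thm:kkt} can
only fail through the sign condition on this set. We show that it does fail,
even though arbitrary measurable $\varphi_j$ are admitted.

\begin{theorem}\label{thm:nec}
Let $p>1$, assume \eqref{eq:N}, and suppose that \eqref{eq:P} has no Slater
point. Then there is a linear objective in $L^{p'}(\mu)$ for which every
feasible point is a minimizer and no feasible point has multipliers.
\end{theorem}
\begin{proof}
Take $M$ from Lemma~\ref{lem:forced}. After replacing $x$ by $-x$ if
necessary, all feasible points equal $x_a$ on $M$. We shrink $M$ so that all
$g_i$, all $h_j$ and $\mathrm d\mu/\mathrm d\nu$ are bounded on $M$, while
$\delta:=\nu(M)$ stays positive.

Let $\theta$ be as in Lemma~\ref{lem:theta}. For each $k\ge1$, one of the
$2^k$ dyadic intervals of length $2^{-k}$ has a preimage $E_k$ under $\theta$
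with $\nu(M\cap E_k)\ge\delta2^{-k}$. Define
\[
\xi:=\sum_{k=1}^\infty k\,\chi_{M\cap E_k},\qquad f(x):=-\dual{\xi}{x}.
\]
Since $p'<\infty$, the series $\sum_kk2^{-k/p'}$ converges and
$\xi\in L^{p'}(\mu)$. The objective $f$ is constant on $F$.

Suppose that some $\bar x\in F$ has multipliers. On $M$ we have $\bar x<x_b$,
hence $\zeta\le0$ and
\begin{equation}\label{eq:major}
\xi\le\sum_i\alpha_ig_i+\sum_j\varphi_jh_j\qquad\text{a.e.\ on }M.
\end{equation}
Choose $C$ with $\sum_j\nu(\{|\varphi_j|>C\})<\delta$ and put
$B:=\bigcap_j\{|\varphi_j|\le C\}$. Each $\varphi_j$ is independent of
$\theta$, so $\nu(E_k\setminus B)<\delta2^{-k}$. Consequently,
$M\cap E_k\cap B$ has positive measure for every $k$, and $\xi$ is essentially
unbounded on $M\cap B$. The right-hand side of \eqref{eq:major} is bounded on
$M\cap B$. This is a contradiction.
\end{proof}

\section{Integrable multipliers and interior points}

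In this section, $p=\infty$, the $\mu_r=\nu_r$ are probability measures, and
\[
x_a,x_b\in L^\infty(\mu),\qquad
0<\gamma\le x_b-x_a\le\Gamma\quad\text{a.e.}
\]
for constants $\gamma,\Gamma$. Then the box
$K:=\{x\in L^\infty(\mu): x_a\le x\le x_b\}$ has interior points. The question
is whether one of them has to be feasible. We write
$\sigma_C(\xi):=\sup_{x\in C}\dual{\xi}{x}$. We call a set
$\mathcal B\subset L^1(\mu)$ \emph{thin} if for every $\varepsilon>0$ there is
a finite measurable partition of $\Omega$ such that
$\int_E|v|\dd\mu\le\varepsilon$ for all its cells $E$ and all
$v\in\mathcal B$.

\begin{lemma}\label{lem:baire}
Let $\mu$ be nonatomic, let $C\subset K$ be nonempty, convex and weak-$\star$
closed, and let $\mathcal B_1,\mathcal B_2,\dots$ be nonempty thin sets.
Suppose that for every $\xi$ in a nonmeager subset of $L^1(\mu)$ there are
$\bar x\in C$ and $v\in\bigcup_N\mathcal B_N$ such that $\bar x$ maximizes $v$
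over $C$ and maximizes $\xi-v$ over $K$. Then $C$ contains an interior point
of $K$.
\end{lemma}
\begin{proof}
The functions
\[
\Phi_N(\xi):=\inf_{v\in\mathcal B_N}\bigl(\sigma_K(\xi-v)+\sigma_C(v)\bigr)
\ge\sigma_C(\xi)
\]
are Lipschitz continuous on $L^1(\mu)$, and so is $\sigma_C$. For $\xi$,
$\bar x$ and $v$ as in the hypothesis,
$\sigma_K(\xi-v)+\sigma_C(v)=\dual{\xi}{\bar x}\le\sigma_C(\xi)$. The closed
sets $\{\Phi_N=\sigma_C\}$ thus cover a nonmeager set. Hence one of them
contains a closed ball, say with center $\xi_0$ and radius $r>0$. We fix this
$N$.

By thinness, and by refining the partition to take care of $\xi_0$, we find a
partition $E_1,\dots,E_L$ such that
$\Gamma\int_E|\xi_0-v|\dd\mu\le r\gamma/2$ for each cell $E$ and all
$v\in\mathcal B_N$. Let $\eta\in L^1(\mu)$ vanish outside a cell $E$ and
satisfy $\|\eta\|_1=r$. The function $\sigma_K$ is sublinear and is additive
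on functions with disjoint supports. For every $w\in L^1(\mu)$ this gives
\begin{align*}
\sigma_K(w+\eta)
&\ge\sigma_K(\chi_{\Omega\setminus E}w)+\sigma_K(\eta)-\sigma_K(-\chi_Ew)\\
&=\sigma_K(w)+\sigma_K(\eta)-\int_E(x_b-x_a)|w|\dd\mu .
\end{align*}
With $x_c:=(x_a+x_b)/2$, we also have
$\sigma_K(\eta)\ge\dual{\eta}{x_c}+r\gamma/2$. Using $w=\xi_0-v$ and taking
the infimum over $v\in\mathcal B_N$, we arrive at
\[
\sigma_C(\xi_0)+\sigma_C(\eta)\ge\sigma_C(\xi_0+\eta)=\Phi_N(\xi_0+\eta)
\ge\sigma_C(\xi_0)+\dual{\eta}{x_c}.
\]
By homogeneity, $\sigma_C(\eta)\ge\dual{\eta}{x_c}$ for all $\eta\in L^1(\mu)$
vanishing outside $E$. The restrictions to $E$ of the elements of $C$ form a
convex, weak-$\star$ compact set. By separation, this set contains $x_c|_E$.

We have found $x_1,\dots,x_L\in C$ with $x_l=x_c$ on $E_l$. Their mean belongs
to $C$ and has distance at least $\gamma/(2L)$ from both bounds a.e.
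\end{proof}

\begin{theorem}\label{thm:int}
Assume \eqref{eq:N} and $h_j=1$ for all $j$. The following are equivalent.
\begin{itemize}
\item[(i)] $F$ contains an interior point of $K$.
\item[(ii)] For every objective, every local minimizer has integrable
multipliers.
\item[(iii)] The linear objectives for which some minimizer has integrable
multipliers form a nonmeager subset of $L^1(\mu)$.
\end{itemize}
The implication from (i) to (ii) does not need \eqref{eq:N}. The implication
from (iii) to (i) holds for all weights $h_j\in L^\infty(\mu)$.
\end{theorem}
\begin{proof}
Assume (i) and apply Theorem~\ref{thm:kkt} with a feasible interior point
$\hat x$. On $\{\zeta\ne0\}$ the minimizer $\bar x$ lies on a bound, so
$|\hat x-\bar x|$ is bounded away from zero there. By \eqref{eq:est},
$\zeta\in L^1(\mu)$. Hence $w:=\sum_j\varphi_j$ is integrable.

It remains to choose integrable summands. We fix representatives of the
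$\varphi_j$ and a point $\omega^0\in\Omega$. For a function $v$ on $\Omega$
let $(S_Iv)(\omega):=v(\omega_I,\omega^0_{I^c})$. Then
$S_IS_J=S_{I\cap J}$ and $S_{I_j}\varphi_j=\varphi_j$. Therefore
$\prod_j(\mathrm{id}-S_{I_j})w=0$, that is,
\[
w=\sum_{\emptyset\ne T\subset\{1,\dots,m\}}
(-1)^{|T|+1}S_{\bigcap_{j\in T}I_j}w .
\]
By Fubini's theorem, all terms are integrable for a.e.\ choice of $\omega^0$.
Assigning the term of $T$ to one index $j\in T$ proves (ii).

Linear objectives attain their minimum on the weak-$\star$ compact set $F$.
So (ii) implies (iii) by Baire's theorem.

Assume (iii), with bounded weights. Let $\mathcal B_N$ consist of all
$\sum_i\alpha_ig_i+\sum_j\varphi_jh_j$ with $|\alpha_i|\le N$ and
$\|\varphi_j\|_1\le N$. Take $\theta$ from Lemma~\ref{lem:theta}; its
existence also shows that $\mu$ is nonatomic. If $E$ is the preimage under
$\theta$ of an interval of length $1/L$, independence gives
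\[
\int_E|v|\dd\mu\le N\sum_i\int_E|g_i|\dd\mu+\frac NL\sum_j\|h_j\|_\infty
\qquad\forall v\in\mathcal B_N.
\]
Since $\mu(E)=1/L$, the set $\mathcal B_N$ is thin. Suppose that the objective
$-\xi$ has integrable multipliers at $\bar x$, and put
$v=\sum_i\alpha_ig_i+\sum_j\varphi_jh_j$. Then $\bar x$ maximizes $v$ over $F$
by Fubini's theorem, and it maximizes $\zeta=\xi-v$ over $K$ by
\eqref{eq:sign}. Lemma~\ref{lem:baire} with $C=F$ yields (i).
\end{proof}

\begin{remark}
Lemma~\ref{lem:baire} also applies to pointwise state constraints. Let $\mu$
be nonatomic, $Q$ compact, $\psi\in C(Q)$, and let
$S\colon L^s(\mu)\to C(Q)$ be bounded and linear for some $s\in[1,\infty)$.
By H\"older's inequality, $S^*$ maps bounded sets of measures to thin sets.
Suppose that the constraints $x\in K$, $Sx\le\psi$ admit a minimizer with a
measure multiplier for every objective in $L^1(\mu)$. Then some interior point
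of $K$ is feasible. If, in addition, $Sy<0$ on $Q$ for some
$y\in L^\infty(\mu)$, a small step in the direction $y$ gives $x\in K$ with
$Sx<\psi$ on $Q$. In this sense, the usual Slater condition of state
constrained control is necessary.
\end{remark}

\section{Transport and entropy}

\subsection{Capacity constrained transport}

Let $\kappa\in L^1(\mu)$ be nonnegative. A \emph{plan} is a function $\pi$
with $0\le\pi\le\kappa$ and $\int\pi\dd\mu_{I_j^c}=b_j$ for all $j$. We assume
that plans exist. A plan is \emph{strict} if $0<\pi<\kappa$ a.e.\ on
$\{\kappa>0\}$. A \emph{cost} is a measurable $c$ with $c\kappa\in L^1(\mu)$,
and we minimize $\int c\pi\dd\mu$. \emph{Potentials} for $\pi$ are functions
$\varphi_j\in L^0(\mu_{I_j})$ with
\[
c+\sum_j\varphi_j\ge0\ \text{ a.e.\ on }\{\pi<\kappa\},\qquad
c+\sum_j\varphi_j\le0\ \text{ a.e.\ on }\{\pi>0\}.
\]

\begin{corollary}\label{cor:ot}
\begin{itemize}
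\item[(a)] If a strict plan exists, then every optimal plan for every cost has
potentials. Under \eqref{eq:N}, the converse holds.
\item[(b)] Let the $\mu_r$ be probability measures, let $b_j=1$, and let
$\kappa$ and $1/\kappa$ be bounded. If there is a plan $\pi\le\kappa/\eta$
with $\eta>1$, then every optimal plan for every cost has integrable
potentials. Under \eqref{eq:N}, the converse holds.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), substitute $\pi=\kappa x$. This gives \eqref{eq:P} with $p=\infty$,
$h_j=\kappa$, $x_a=0$, $x_b=\chi_{\{\kappa>0\}}$ and $f'=c\kappa$. Now apply
Theorems~\ref{thm:kkt} and~\ref{thm:nec}.

For (b), use Theorem~\ref{thm:int} with $x=\pi$ and the box $[0,\kappa]$. An
interior point satisfies $\pi\le\kappa/\eta$ for some $\eta>1$. Conversely, if
a plan satisfies $\pi\le\kappa/\eta$, then $(1-t)\pi+t$ is a feasible interior
point for small $t>0$.
\end{proof}

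The setting of \cite{KMS} falls under (b) with $d=2$, if the two marginals are
taken as $\mu_1$ and $\mu_2$. For two marginals, the condition in (a) can be
read off from the data. Every plan satisfies
\begin{equation}\label{eq:cut}
\int_{A}b_1\dd\mu_1-\int_{B^c}b_2\dd\mu_2
=\int_{A\times B}\pi\dd\mu-\int_{A^c\times B^c}\pi\dd\mu
\le\int_{A\times B}\kappa\dd\mu
\end{equation}
for measurable $A\subset\Omega_1$ and $B\subset\Omega_2$. The inequalities
between the outer terms are Kellerer's feasibility conditions
\cite{Kellerer}. We call the pair $(A,B)$ \emph{trivial} if $\kappa=0$ a.e.\
on $(A\times B)\cup(A^c\times B^c)$.

\begin{theorem}\label{thm:two}
Let $d=m=2$, $I_1=\{1\}$ and $I_2=\{2\}$. A strict plan exists if and only if
the inequality in \eqref{eq:cut} is strict for all nontrivial pairs $(A,B)$.
In this case, a plan is optimal if and only if it has potentials.
\end{theorem}
\begin{proof}
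Equality in \eqref{eq:cut} means that $\pi=\kappa$ on $A\times B$ and $\pi=0$
on $A^c\times B^c$. For a strict plan, this forces $(A,B)$ to be trivial.

Suppose that no strict plan exists. Fix a plan $\pi$ and take
$M\subset\{\kappa>0\}$ from Lemma~\ref{lem:forced}. We may assume that all
plans vanish on $M$. Otherwise we pass to $\kappa-\pi$ and its marginals,
which exchanges the roles of $(A,B)$ and $(A^c,B^c)$. We apply
Lemma~\ref{lem:approx} to $\xi=\kappa\chi_M$, in the variables used for
Corollary~\ref{cor:ot}(a), and pass to a subsequence. This gives bounded
functions $\varphi_k,\psi_k$ such that $\Delta_k(s,t):=\varphi_k(s)-\psi_k(t)$
satisfies, almost everywhere,
\[
\liminf_k\Delta_k\ge\chi_M\ \text{ on }\{\pi<\kappa\},\qquad
\limsup_k\Delta_k\le0\ \text{ on }\{\pi>0\}.
\]
Let $\clip$ be the projection of $\R$ onto $[0,1]$ and put
\[
T_k(\tau):=\int\clip\bigl(1+\tau-\varphi_k(s')\bigr)\dd\nu_1(s').
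\]
The maps $T_k\colon\R\to[0,1]$ are nondecreasing and $1$-Lipschitz. Along a
subsequence, $T_k\circ\varphi_k$ and $T_k\circ\psi_k$ converge weakly in
$L^2(\nu_1)$ and $L^2(\nu_2)$ to functions $\varphi$ and $\psi$. These satisfy
$\varphi(s)\ge\psi(t)$ a.e.\ on $\{\pi<\kappa\}$ and $\varphi(s)\le\psi(t)$
a.e.\ on $\{\pi>0\}$. Moreover,
\[
T_k(\varphi_k(s))-T_k(\psi_k(t))
=\int\Bigl[\clip\bigl(1+\varphi_k(s)-\varphi_k(s')\bigr)
-\clip\bigl(1-\Delta_k(s',t)\bigr)\Bigr]\dd\nu_1(s').
\]
For a.e.\ $(s,t)\in M$, the bracket is nonnegative for all $s'$ once $k$ is
large. The set $W:=\{(s,s',t):(s,t)\in M,\ (s',t)\in M\}$ has positive
measure. On $W$, the second term in the bracket tends to zero a.e. By symmetry
in $s$ and $s'$, the first term equals one on at least half of $W$. It follows
that $\int_M(\varphi-\psi)\dd\nu>0$.

Hence there is $\tau$ such that $M\cap\{\psi\le\tau<\varphi\}$ has positive
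measure. Put $A:=\{\varphi\le\tau\}$ and $B:=\{\psi>\tau\}$. Then $\pi=\kappa$
on $A\times B$ and $\pi=0$ on $A^c\times B^c$, and $(A,B)$ is nontrivial. This
proves the first claim.

In view of Corollary~\ref{cor:ot}(a), it remains to show that a plan $\bar\pi$
with potentials $\varphi_1,\varphi_2$ is optimal. We use a truncation argument
as in \cite{BS}. Let $\varphi_j^N$ be the projection of $\varphi_j$ onto
$[-N,N]$. This projection is odd, nondecreasing and $1$-Lipschitz. Hence
$\varphi_1^N+\varphi_2^N=\lambda_N(\varphi_1+\varphi_2)$ with measurable
functions $0\le\lambda_N\le1$ that converge to one pointwise. For any plan
$\pi$ we have $(c+\varphi_1+\varphi_2)(\pi-\bar\pi)\ge0$. Since $\pi$ and
$\bar\pi$ have the same marginals,
\[
0\le\int\lambda_N(c+\varphi_1+\varphi_2)(\pi-\bar\pi)\dd\mu
=\int\lambda_Nc\,(\pi-\bar\pi)\dd\mu
\to\int c\,(\pi-\bar\pi)\dd\mu .\qedhere
\]
\end{proof}

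\subsection{Entropy minimization}

Let $r$ be a probability density with respect to $\mu$. It may vanish on any
set. In this subsection, the weights $h_j$ need only be measurable. Let
$\mathcal C$ be the set of probability densities $x$ with $h_jx\in L^1(\mu)$
and $\int h_jx\dd\mu_{I_j^c}=b_j$ for all $j$. We consider the relative
entropy $H(x):=\int x\log(x/r)\dd\mu$.

\begin{corollary}\label{cor:entropy}
Let $\bar x$ minimize $H$ over $\mathcal C$, with $H(\bar x)<\infty$. Then
there are $\lambda\in\R$ and $\varphi_j\in L^0(\mu_{I_j})$ with
\[
\bar x=r\exp\Bigl(\lambda+\sum_j\varphi_jh_j\Bigr)
\qquad\text{a.e.\ on }S:=\{\bar x>0\}.
\]
This identity holds a.e.\ on $\Omega$ if and only if some
$\hat x\in\mathcal C$ with $H(\hat x)<\infty$ is positive a.e.\ on $\{r>0\}$.
\end{corollary}
\begin{proof}
The first step follows \cite{Csiszar}. Finite entropy gives
$\log(\bar x/r)\in L^1(\bar x\mu)$. Let $U\subset L^1(\bar x\mu)$ be the space
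of all $\lambda+\sum_j\varphi_jh_j$ with bounded $\varphi_j$. If
$y\in L^\infty(\bar x\mu)$ annihilates $U$, then $(1+ty)\bar x\in\mathcal C$
for small $|t|$. Differentiating the entropy at $t=0$ gives
$\int y\bar x\log(\bar x/r)\dd\mu=0$. By the Hahn--Banach theorem,
$\log(\bar x/r)$ lies in the closure of $U$. It is thus an a.e.\ limit on $S$
of elements of $U$. Theorem~\ref{thm:closed}, with the weights $\chi_S$ and
$\chi_Sh_j$, yields the representation.

The identity holds on $\Omega$ exactly when $\bar x>0$ a.e.\ on $\{r>0\}$, and
then we can take $\hat x=\bar x$. Conversely, let $\hat x$ be given and put
$\beta:=\int_{\Omega\setminus S}\hat x\dd\mu$. Convexity on $S$ and a direct
computation outside $S$ give
\[
H((1-t)\bar x+t\hat x)\le(1-t)H(\bar x)+tH(\hat x)+\beta\,t\log t
\qquad\forall t\in(0,1).
\]
Minimality of $\bar x$ forces $\beta=0$, so $\bar x>0$ a.e.\ on $\{r>0\}$.
\end{proof}

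A minimizer exists whenever $\mathcal C$ is closed in $L^1(\mu)$ and contains
a density of finite entropy \cite[Theorem~2.1]{Csiszar}. Closedness holds for
marginal constraints. So the corollary gives measurable Schr\"odinger
potentials for every system of possibly overlapping marginals. It applies in
the same way to martingale constraints with any number of periods and in any
dimension, if the law at each time is prescribed and has a finite first
moment. In that case $\mathcal C$ is closed by uniform integrability.

\section{Two counterexamples}

The first example shows that measurability in Theorem~\ref{thm:kkt} cannot be
improved to integrability. Take $\Omega=(0,1)^2$ with Lebesgue measure,
$p=\infty$, $x_a=0$ and $x_b=1$, and prescribe the marginals $b_1(s)=s/2$ and
$b_2(t)=t/2$. Then $\hat x(s,t)=st$ is a Slater point, so every minimizer has
multipliers. No feasible point is bounded away from zero, because $b_1$ is
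not. By Theorem~\ref{thm:int}, integrable multipliers exist only for a meager
set of linear objectives.

The second example shows that Theorem~\ref{thm:kkt} does not extend to
reference measures that are singular with respect to the product of their
marginals. It uses an irrational rotation, a device that is well known in
optimal transport, see \cite{AP}. Let $\mathbb T=\R/\mathbb Z$ and let
$\alpha$ be irrational. We consider measures on $\mathbb T^2$ with a density
$x_0(s)$ on the curve $(s,s)$ and a density $x_1(s)$ on the curve
$(s,s+\alpha)$. We require $0\le x_0,x_1\le1$ and uniform marginals, that is,
\[
x_0(s)+x_1(s)=1,\qquad x_0(t)+x_1(t-\alpha)=1.
\]
These equations make $x_1$ invariant under the rotation, hence constant. With
$c:=\chi_{[0,1/2)}-1/2$, the objective $\int cx_1\dd s$ vanishes on the
feasible set. Thus the interior point $x_0=x_1=1/2$ is a minimizer.
Multipliers at this point would satisfy
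\[
\varphi_1(s)+\varphi_2(s)=0,\qquad
c(s)+\varphi_1(s)+\varphi_2(s+\alpha)=0.
\]
Then $w:=\exp(2\pi\mathrm i\varphi_1)$ would satisfy $w(s+\alpha)=-w(s)$.
Since $\exp(2\pi\mathrm ik\alpha)\ne-1$ for all $k\in\mathbb Z$, every Fourier
coefficient of $w$ would vanish, in contradiction to $|w|=1$. Hence there are
no measurable multipliers.

\begin{thebibliography}{99}\small

\bibitem{AP} L. Ambrosio and A. Pratelli,
Existence and stability results in the $L^1$ theory of optimal transportation,
in: \emph{Optimal Transportation and Applications},
Lecture Notes in Math. 1813, Springer, 2003, 123--160.

\bibitem{BS} M. Beiglb\"ock and W. Schachermayer,
Duality for Borel measurable cost functions,
\emph{Trans. Amer. Math. Soc.} 363 (2011), 4203--4224.

\bibitem{BLdec} J. M. Borwein and A. S. Lewis,
Decomposition of multivariate functions,
\emph{Canad. J. Math.} 44 (1992), 463--482.

\bibitem{BLqri} J. M. Borwein and A. S. Lewis,
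Partially finite convex programming, Part I: Quasi relative interiors and
duality theory, \emph{Math. Programming} 57 (1992), 15--48.

\bibitem{BLN} J. M. Borwein, A. S. Lewis and R. D. Nussbaum,
Entropy minimization, $DAD$ problems, and doubly stochastic kernels,
\emph{J. Funct. Anal.} 123 (1994), 264--307.

\bibitem{Csiszar} I. Csisz\'ar,
$I$-divergence geometry of probability distributions and minimization
problems, \emph{Ann. Probab.} 3 (1975), 146--158.

\bibitem{Gamage} C. Gamage,
Capacity-constrained Wasserstein barycenters: existence, duality, and entropic
regularization, arXiv:2609.19054, 2026.

\bibitem{GKZ} N. A. Gladkov, A. V. Kolesnikov and A. P. Zimin,
The multistochastic Monge--Kantorovich problem, arXiv:2008.07926, 2020.

\bibitem{Kellerer} H. G. Kellerer,
Funktionen auf Produktr\"aumen mit vorgegebenen Marginal-Funktionen,
\emph{Math. Ann.} 144 (1961), 323--344.

\bibitem{Komlos} J. Koml\'os,
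A generalization of a problem of Steinhaus,
\emph{Acta Math. Acad. Sci. Hungar.} 18 (1967), 217--229.

\bibitem{KMS} J. Korman, R. J. McCann and C. Seis,
Dual potentials for capacity constrained optimal transport,
\emph{Calc. Var. Partial Differential Equations} 54 (2015), 573--584;
arXiv:1307.7774.

\bibitem{NWZ} M. Nutz, J. Wiesel and L. Zhao,
Limits of semistatic trading strategies,
\emph{Math. Finance} 33 (2023), 185--205.

\bibitem{RT93} L. R\"uschendorf and W. Thomsen,
Note on the Schr\"odinger equation and $I$-projections,
\emph{Statist. Probab. Lett.} 17 (1993), 369--375.

\bibitem{RT98} L. R\"uschendorf and W. Thomsen,
Closedness of sum spaces and the generalized Schr\"odinger problem,
\emph{Theory Probab. Appl.} 42 (1998), 483--494.

\bibitem{Sion} M. Sion,
On general minimax theorems, \emph{Pacific J. Math.} 8 (1958), 171--176.

\bibitem{Stricker} C. Stricker,
Arbitrage et lois de martingale,
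\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 26 (1990), 451--460.

\bibitem{Wachsmuth} G. Wachsmuth,
Slater conditions without interior points for programs in Lebesgue spaces with
pointwise bounds and finitely many constraints, arXiv preprint, December 2022.

\bibitem{ZK} J. Zowe and S. Kurcyusz,
Regularity and stability for the mathematical programming problem in Banach
spaces, \emph{Appl. Math. Optim.} 5 (1979), 49--62.

\end{thebibliography}
\end{document}
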